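# Sharp Limits on Invariance and Stability of Narrow ReLU-Layers via Tverberg Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU layer on $\mathbb R^n$ needs $n+1$ neurons for all its preimages to be compact, and $2n$ neurons for them to be single points. We determine how well it can be inverted at every width $m$ in between. We find the exact optimum of three quantities: the worst-case size of the preimages, the reconstruction error, and the condition number of a layer with compact preimages. Each depends only on $\lceil n/(m-n)\rceil$. In particular, no layer with $2n-1$ neurons can be inverted with relative error below $1/2$, an error that $\lceil 3n/2\rceil$ neurons already achieve. For typical inputs of a bias-free layer there is no such gap: the optimal relative size of the preimages has order $(2n-m)^{3/2}/(n\sqrt{m-n})$.

## 1 Introduction

Two inputs that the first layer of a network maps to the same features cannot be told apart by any later layer. Behrmann, Dittmer, Fernsel and Maaß [1] studied such invariances through the preimages of a layer $F(x)=\operatorname{ReLU}(Ax+b)$. Their notion of omnidirectionality decides whether a preimage is a point, a compact polytope or unbounded. They left for future work how far compactness restricts the possible manipulations of an input. They also observed a trade-off between invariance and the conditioning of the linearized network.

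Both topics call for quantitative bounds. Given $n$ inputs and $m$ neurons, we ask for the smallest $\rho$ for which some layer guarantees
$$F(x+v)=F(x)\quad\Longrightarrow\quad \|v\|\le\rho\,\|x\|.$$
No finite $\rho$ is possible for $m\le n$, while $\rho=0$ is possible for $m\ge2n$. One might expect that in high dimension a layer with $2n-1$ neurons can be almost injective. We show that it always has $\rho\ge1$, and we compute the optimum at every intermediate width.

### 1.1 Related Work and Contributions

The geometry of ReLU preimages was described by Carlsson et al. [2] and in [1], which gives the condition $m>n$ for omnidirectionality. Building on Bruna et al. [3], Puthawala et al. [4] showed that injectivity requires $m\ge2n$. This width is attained by the concatenated ReLU of [5]. These two thresholds are the results closest to ours.

Later work treats injectivity on restricted domains [6], lower Lipschitz bounds of injective layers [7], and the injectivity threshold for Gaussian weights [8]. The complexity of deciding injectivity is studied in [9], and that of deciding whether a network determines its input up to a given distance in [10]. On $\mathbb R^n$ the lower Lipschitz constant vanishes whenever $m<2n$, so it cannot compare layers in this range. We know of no earlier bounds on how small their preimages can be.

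Our tools come from convex geometry. Lemma 4 is Tverberg's theorem [11] read through Gale duality (see [12]), and we claim only its application as new. Orthogonal sums of regular simplices are familiar from covering the sphere with few caps [13, 14]. For typical inputs we use a theorem of Tikhomirov [14], and Gluskin's idea [15] of finding long vectors in a polytope by Šidák's inequality [16].

We prove the following:

- We determine the optimal worst-case size of the preimages and the optimal reconstruction error for all $n<m<2n$. The lower bounds allow arbitrary weights, biases and decoders. (See Section 2.)
- We determine, up to constants, the optimal size of the preimages of a bias-free layer at Gaussian inputs. Near $m=2n$ this requires a different construction. (See Section 2.)
- We show that for $n<m<2n$ compact preimages force a linearization with condition number at least $\sqrt{\lceil m/(m-n)\rceil}$, and that this is sharp. (See Section 3.)

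### 1.2 Notation

- Layer: $F(x)=\operatorname{ReLU}(Ax+b)$ for $x\in\mathbb R^n$, where $A\in\mathbb R^{m\times n}$ has rows $a_i$.
- Width parameters: for $n<m<2n$ we set $k=m-n$, $j=2n-m$ and $r=\lceil n/k\rceil\ge2$.
- Linear region: a component of the complement of the hyperplanes $\langle a_i,x\rangle+b_i=0$ with $a_i\ne0$. The linearization there is $D_IA$, where $D_I$ sets the inactive rows $I$ to zero.
- Sets: $[q]=\{1,\dots,q\}$ and $H_q=\{y\in\mathbb R^q:\sum_l y_l=0\}$. For $T\subset[q]$, $\mathbf 1_T$ is its indicator vector and $\Delta_T$ is the set of probability vectors supported in $T$.

Unless stated otherwise, vector norms are Euclidean and matrix norms are spectral. As in [1], $A$ is *omnidirectional* if $Av\le0$ implies $v=0$.

## 2 Size of Preimages of a ReLU Layer

### 2.1 Theoretical Analysis

All preimages of $F$ are compact exactly when $A$ is omnidirectional. Indeed, for omnidirectional $A$ the sets $\{x:Ax+b\le y\}$ are bounded. Otherwise there is $v\ne0$ with $Av\le0$, and $F(\lambda v)$ is constant for large $\lambda$. We refine this dichotomy with two measures.

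**Definition 1 (Size of preimages).** The *invariance radius* at $x$ is
$$R(x)=\sup\{\|v\|:F(x+v)=F(x)\}.$$
The *relative radius* and the *reconstruction error* of the layer are
$$\rho(F)=\sup_{x\ne0}\frac{R(x)}{\|x\|},\qquad \varepsilon(F)=\inf_G\,\sup_{x\ne0}\frac{\|G(F(x))-x\|}{\|x\|},$$
where $G$ ranges over all maps $\mathbb R^m\to\mathbb R^n$.

Lower bounds on either quantity pass to every network whose first layer is $F$. For $m\le n$ we have $\rho(F)=\infty$ and $\varepsilon(F)=1$. For $m\ge2n$, the rows $\pm e_1,\dots,\pm e_n$ make both zero.

The domain matters here: on a fixed bounded set, $n$ neurons with large biases are already injective. For bias-free layers, our bounds hold on every ball around the origin by homogeneity.

**Definition 2 (Simplex layer).** Write $n=r_1+\dots+r_k$ with $1\le r_i\le r$. A *simplex layer* has zero bias and a block diagonal weight matrix with $k$ blocks. The columns of the $i$-th block form an orthonormal basis of $H_{r_i+1}$.

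This layer has $n+k=m$ neurons and satisfies $A^TA=\mathrm{Id}$. The rows of each block are the vertices of a regular simplex. Our first main result, proven in Appendix A1, says that it cannot be improved.

**Theorem 3 (Smallest preimages).** *Let $n<m<2n$ and $r=\lceil n/(m-n)\rceil$. Every layer with $m$ neurons satisfies*
$$\rho(F)\ge\rho_r:=\sqrt{\frac1r\left\lfloor\frac{(r+1)^2}{4}\right\rfloor},\qquad
\varepsilon(F)\ge\varepsilon_r:=\begin{cases}\dfrac r{r+2},& r\text{ even},\\[2mm] \sqrt{\dfrac{r-1}{r+3}},& r\text{ odd}.\end{cases}$$
*A simplex layer attains both bounds.*

The optimum is thus a staircase in $m$. Its last step covers all widths $3n/2\le m<2n$, where $\rho_2=1$ and $\varepsilon_2=1/2$.

The reason is that every narrow omnidirectional matrix acts like a single simplex block on some subspace.

**Lemma 4 (Simplex section).** *Let $A\in\mathbb R^{m\times n}$ be omnidirectional, and let $q\ge2$ satisfy $m\ge(q-1)(m-n)+1$. Then there are a partition $[m]=I_1\cup\dots\cup I_q$, numbers $c_i\ge0$ and an injective linear map $U:H_q\to\mathbb R^n$ such that, for every $l\in[q]$:*

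**i)** *$\langle a_i,Uy\rangle=c_iy_l$ for all $i\in I_l$ and $y\in H_q$.*

**ii)** *The set $J_l=\{i\in I_l:c_i>0\}$ is nonempty, and the rows outside $J_l$ have rank $n$.*

The case $q=3$ gives a gap that does not depend on the norm.

**Corollary 5 (Gap in every norm).** *Let $b=0$ and $m<2n$. For every norm on $\mathbb R^n$ there are $x\ne x'$ with $F(x)=F(x')$ and $\|x-x'\|\ge\max(\|x\|,\|x'\|)$.*

These statements concern the worst input, whereas experiments sample typical ones. Let $X$ be standard Gaussian in $\mathbb R^n$, and define the quantile
$$\rho^{(p)}(F)=\inf\{t\ge0:\ \Pr(R(X)\le t\|X\|)\ge p\}.$$

**Theorem 6 (Typical preimages).** *For every $p\in(1/2,1)$ there are $c_p,C_p>0$ such that, for all $n<m<2n$,*
$$c_p\,\omega\le\inf_F\rho^{(p)}(F)\le C_p\,\omega,\qquad \omega:=\frac{(2n-m)^{3/2}}{n\sqrt{m-n}}.$$
*The infimum is over bias-free layers with $m$ neurons. The upper bound is achieved by an omnidirectional layer.*

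The condition $p>1/2$ is needed. With rows $\pm e_1,\dots,\pm e_{n-1},e_n$, half of all inputs have singleton preimages.

For $m$ close to $2n$, the example consists of almost opposite pairs of neurons. Usually one neuron of a pair is active. A few pairs have both active, and their sums reveal the coordinates that have no pair of their own. A few pairs have both inactive, but each of those leaves only a short interval undetermined.

The matching lower bound rests on an estimate that holds at every width and for all biases.

**Lemma 7 (Few positive outputs).** *There is an absolute constant $c>0$ such that, for every layer, every integer $1\le d\le n$ and every $\theta\in(0,1)$,*
$$\Pr\Big(F(X)\text{ has at most }n-d\text{ positive entries and }R(X)<c\,\theta\,d^{3/2}/m\Big)\le\theta.$$

### 2.2 Numerical Values

The table evaluates Theorem 3 at the MNIST dimension $n=784$. The entries are optimal over all layers and involve no training.

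| Width $m$ | $r$ | Relative radius | Reconstruction error |
|---|---|---|---|
| $\le784$ | – | $\infty$ | 1 |
| 785 | 784 | 14.02 | 0.997 |
| 800 | 49 | 3.57 | 0.961 |
| 980–1045 | 4 | 1.22 | 0.667 |
| 1046–1175 | 3 | 1.15 | 0.577 |
| 1176–1567 | 2 | 1 | 0.5 |
| $\ge1568$ | – | 0 | 0 |

Sampling can give a very different impression. By Theorem 6, a layer with $2n-1$ neurons can have only compact preimages, with relative radius $O(n^{-3/2})$ at 99% of inputs. By Corollary 5, it still ignores some perturbation as large as the input itself.

## 3 Stability

### 3.1 Theoretical Analysis

The condition number of a linearization is the ratio of its largest to its smallest nonzero singular value. It is argued qualitatively in [1] that ReLU spoils the conditioning even of orthogonal weights. No nontrivial bound can hold for all weights: the identity, padded with zero rows, has only the singular values $0$ and $1$ on every region.

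That layer has unbounded preimages, however. Once they are excluded, the loss of conditioning is unavoidable and can be computed exactly. The proofs are in Appendix A2.

**Theorem 8 (Trade-off between compactness and stability).** *Let $n<m<2n$. If all preimages of $F$ are compact, then on some linear region $D_IA$ has rank $n$ and*
$$\frac{\sigma_{\max}(D_IA)}{\sigma_{\min}(D_IA)}\ge\sqrt{r+1}=\sqrt{\left\lceil\frac m{m-n}\right\rceil}.$$
*For a simplex layer, all nonzero singular values of all linearizations lie in $[(r+1)^{-1/2},1]$. Hence the bound is sharp.*

The same layer is therefore optimal for all three worst-case measures. It also has an approximate inverse that is stable across linear regions.

**Proposition 9 (Stable reconstruction).** *For a simplex layer there is a matrix $B$ with $\|B\|\le2$ such that*
$$\|B(F(x)+\zeta)-x\|\le\frac r{r+2}\|x\|+2\|\zeta\|\qquad\text{for all }x\in\mathbb R^n,\ \zeta\in\mathbb R^m.$$

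For even $r$, this linear decoder is optimal among all decoders. For odd $r$, the square of its error bound exceeds $\varepsilon_r^2$ by only $4/((r+2)^2(r+3))$.

### 3.2 Numerical Values

**Effect of width:** For $n=784$, the best worst-case condition number of a layer with compact preimages is $28.02$ at $m=785$ and $7.07$ at $m=800$. It equals $\sqrt3$ for all $1176\le m\le1567$. At $m=1568$ the rows $\pm e_i$ bring it down to $1$.

**Effect of convolutions:** Consider a size-preserving convolution from $c$ to $c'$ channels with $c<c'<2c$. Theorems 3 and 8 apply with $r=\lceil c/(c'-c)\rceil$, whatever the image size. A simplex layer applied to each pixel attains the bounds. Thus neither larger kernels nor dense weights improve on a $1\times1$ convolution.

## 4 Conclusion and Outlook

Between omnidirectionality and injectivity, the best worst-case behavior of a ReLU layer is governed by one integer, $\lceil n/(m-n)\rceil$. Tverberg's theorem finds a simplex block of this dimension inside every layer with compact preimages, and an orthogonal sum of such blocks is extremal. At typical inputs, the optimal size of the preimages instead vanishes with exponent $3/2$ as $m/n$ approaches $2$.

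We do not know the optimal relation between radius and condition number at typical inputs. It would also be useful to find the pairs in Corollary 5 efficiently, since our proof only shows that they exist.

## A1 Appendix for Section 2

We use four published results.

**Stiemke's theorem** (see [1, Appendix A1]). If no $v$ satisfies $Av\le0$ and $Av\ne0$, then $A^T\lambda=0$ for some $\lambda$ with all entries positive.

**Tverberg's theorem** [11]. A family of at least $(q-1)(D+1)+1$ points in $\mathbb R^D$, with repetitions allowed, can be split into $q$ parts whose convex hulls have a common point. For $D=0$ this is trivial.

**Šidák's inequality** [16]. Centered jointly Gaussian variables satisfy $\Pr(|Z_i|\le\delta_i\text{ for all }i)\ge\prod_i\Pr(|Z_i|\le\delta_i)$.

**Tikhomirov's theorem** [14]. There is an absolute constant $C_0$ with the following property. Let $Q$ be a polytope in the unit ball of $\mathbb R^D$ with $N$ vertices, $D+1\le N\le2D$, and with the origin in its interior. Then every ball around the origin contained in $Q$ has radius at most $C_0\sqrt{N-D}/D$.

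We also need two elementary Gaussian estimates. For a standard normal $g$, let $\psi(t)=\Pr(|g|\le t)$. Then $\psi(t)\le t$ for $t\ge0$, and $\psi(t)\ge t/2$ for $0\le t\le1$. For a standard Gaussian $Z$ in $\mathbb R^d$, bounding the density by its maximum gives
$$\Pr(\|Z\|\le t\sqrt d)\le\frac{(t^2d/2)^{d/2}}{\Gamma(d/2+1)}\le(t\sqrt e)^d.\tag{1}$$

**Proof** (Lemma 4, Simplex section). Put $k=m-n$. An omnidirectional matrix has rank $n$. Multiplying rows by positive numbers only rescales the $c_i$, so by Stiemke's theorem we may assume $A^T\mathbf 1=0$.

Extend $\mathbf 1$ to a basis of the $k$-dimensional null space of $A^T$. Let $\xi_i\in\mathbb R^{k-1}$ collect the $i$-th entries of the other $k-1$ basis vectors. Then
$$\operatorname{range}A=\Big\{z\in\mathbb R^m:\ \sum_iz_i=0,\ \sum_iz_i\xi_i=0\Big\}.\tag{2}$$
Since $m\ge(q-1)k+1$, Tverberg's theorem gives a partition $I_1,\dots,I_q$, a point $\xi$ and numbers $c_i\ge0$ with
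$$\sum_{i\in I_l}c_i=1,\qquad\sum_{i\in I_l}c_i\xi_i=\xi\qquad(l\in[q]).$$
By Carathéodory's theorem we can choose the $c_i$ so that, for each $l$, the points $\xi_i$ with $i\in J_l$ are affinely independent.

For $y\in H_q$, set $z_i=c_iy_l$ for $i\in I_l$. Then $\sum_iz_i=\sum_ly_l=0$ and $\sum_iz_i\xi_i=(\sum_ly_l)\xi=0$. By (2), there is a unique vector $Uy$ with $AUy=z$. The map $U$ is linear, and it is injective because $y_l=\sum_{i\in I_l}z_i$. This proves i).

Each $J_l$ is nonempty because its weights sum to one. If $Av$ is supported in $J_l$, then (2) and affine independence give $Av=0$, and hence $v=0$. This proves ii). $\square$

**Proof** (Theorem 3, Smallest preimages). We first note that
$$\rho_r^2=\max\frac{st}{s+t-1},\qquad\varepsilon_r^2=\max\frac{s(t-1)}{(s+1)t},\tag{3}$$
where the maxima are over integers $s\ge1$, $t\ge2$ with $s+t\le r+1$. Both fractions are nondecreasing in $s$ and in $t$, so we may take $s+t=r+1$. The first is then $st/r$. The second is $a/(a+r+1)$ with $a=s(t-1)$, and the largest value of $a$ is $\lfloor r^2/4\rfloor$. This gives (3).

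*Lower bounds.* If $A$ is not omnidirectional, some preimage contains a ray, so $\rho(F)=\infty$ and $\varepsilon(F)\ge1$. Otherwise we apply Lemma 4 with $q=r+1$. This is allowed because $(r-1)k<n$, and thus $m\ge rk+1$.

Split $[q]$ into sets $S,T$ of sizes $s\ge1$ and $t\ge2$. For $u\in\Delta_T$ put
$$y(u)=\mathbf 1_S/s-u\in H_q\setminus\{0\}.$$
Take finitely many $u\in\Delta_T$ whose entries on $T$ are all positive. For large $\lambda$, the inputs $\lambda Uy(u)$ have the same output. Indeed, a neuron in $J_l$ with $l\in T$ is inactive at all of them, whatever its bias. Every other neuron has a pre-activation that does not depend on $u$.

Suppose $\rho(F)<\infty$. Apply its definition to two such inputs, cancel $\lambda$, and pass to the boundary of $\Delta_T$ by continuity. This gives
$$\|U(u-u')\|^2\le\rho(F)^2\,\|Uy(u)\|^2\qquad(u,u'\in\Delta_T).\tag{4}$$
Next take $t$ such vectors $u$, one close to each $e_l$ with $l\in T$. A decoder returns the same point for all $t$ inputs. The sum of its squared errors is at least the sum of their squared distances to their mean. Cancelling $\lambda$ and passing to the limit gives
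$$\sum_{l\in T}\|U(e_l-\mathbf 1_T/t)\|^2\le\varepsilon(F)^2\sum_{l\in T}\|Uy(e_l)\|^2.\tag{5}$$

Since $S,T$ were arbitrary, (4) and (5) also hold with $U\pi$ in place of $U$, for every coordinate permutation $\pi$. Extend $U$ to $\mathbb R^q$ by $U\mathbf 1=0$. The average of $\pi^TU^TU\pi$ commutes with all permutations, so it is a linear combination of the identity and $\mathbf 1\mathbf 1^T$. Therefore
$$\frac1{q!}\sum_\pi\|U\pi y\|^2=\gamma\|y\|^2\qquad(y\in H_q),$$
with $\gamma>0$ because $U$ is injective on $H_q$. Averaging over $\pi$ thus removes $U$ from both inequalities.

In (4), take $u'=e_l$ and let $u$ be uniform on $T\setminus\{l\}$. The two averaged inequalities become
$$\rho(F)^2\ge\frac{1+\frac1{t-1}}{\frac1s+\frac1{t-1}}=\frac{st}{s+t-1},\qquad
\varepsilon(F)^2\ge\frac{1-\frac1t}{1+\frac1s}=\frac{s(t-1)}{(s+1)t}.$$
The lower bounds follow from (3).

*Upper bounds.* Squared norms, radii and errors add over the blocks of a simplex layer, so it suffices to treat one block. Identify its input isometrically with $y\in H_q$, where $q\le r+1$. Its output is $y_+=\operatorname{ReLU}(y)$. The preimage of $0$ is $\{0\}$.

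For $y\ne0$, scale so that the entries of $y_+$ sum to one. Let $s$ be the number of positive entries, and let $T$ be the set of the other $t=q-s$ indices. The preimage is $y_+-\Delta_T$. Writing $y=y_+-u$, we have
$$\|y\|^2\ge1/s+\|u\|^2.$$
For $t=1$ the preimage is a point, so assume $t\ge2$.

The point of $\Delta_T$ farthest from $u$ is a vertex $e_l$. By Cauchy–Schwarz, $(t-1)\|u\|^2\ge(1-u_l)^2\ge1-2u_l$. Hence
$$\begin{aligned}\frac{st}{s+t-1}\Big(\frac1s+\|u\|^2\Big)&=\|u\|^2+\frac{t+(s-1)(t-1)\|u\|^2}{s+t-1}\\&\ge\|u\|^2+1-\frac{2(s-1)u_l}{s+t-1}\ \ge\ \|u-e_l\|^2.\end{aligned}$$
By (3), $R(y)\le\rho_r\|y\|$.

As decoder, take the point of least norm in the preimage, which is $y_+-\mathbf 1_T/t$. Its squared relative error is at most
$$\frac{\|u\|^2-1/t}{\|u\|^2+1/s}\le\frac{1-1/t}{1+1/s}\le\varepsilon_r^2,$$
because $\|u\|\le1$. $\square$

**Proof** (Corollary 5, Gap in every norm). If $A$ is not omnidirectional, take $x'=0$ and $x\ne0$ with $Ax\le0$. Otherwise Lemma 4 applies with $q=3$, since $m<2n$ means $m\ge2(m-n)+1$. Relabel so that $U(e_2-e_3)$ is the longest of the vectors $U(e_l-e_{l'})$ in the given norm. Then $x=U(e_1-e_2)$ and $x'=U(e_1-e_3)$ have the required properties. $\square$

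**Proof** (Lemma 7, Few positive outputs). Discard zero rows and scale each neuron so that $\|a_i\|=1$. This changes no preimage. Put $\delta_i=|\langle a_i,X\rangle+b_i|$, and
$$K=\int_0^\infty-\log\psi(t)\,dt<\infty,\qquad\sigma=\frac{\theta d}{Km}.$$
Each $\delta_i$ has density at most $1$, so
$$\mathbb E\sum_i-\log\psi(\delta_i/\sigma)\le mK\sigma=\theta d.$$
By Markov's inequality, $\prod_i\psi(\delta_i/\sigma)\ge e^{-d}$ with probability at least $1-\theta$.

Fix such a value of $X$ with at most $n-d$ positive outputs. Choose a $d$-dimensional subspace orthogonal to the active rows, and let $Z$ be standard Gaussian in it. Each $\langle a_i,Z\rangle$ has variance at most $1$. By Šidák's inequality, with probability at least $e^{-d}$ we have $|\langle a_i,\sigma Z\rangle|\le\delta_i$ for all $i$.

On this event, adding $\sigma Z$ leaves the active neurons unchanged and keeps the others inactive. So $\sigma\|Z\|\le R(X)$, and (1) gives
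$$e^{-d}\le\Big(\frac{R(X)\sqrt e}{\sigma\sqrt d}\Big)^d.$$
This is the claim with $c=e^{-3/2}/K$. $\square$

**Proof** (Theorem 6, Typical preimages). Note that $\omega=(j/n)^{3/2}\sqrt{n/k}$. Put
$$d=n-\lfloor m/2\rfloor=\lceil j/2\rceil.$$
Constants depending only on $p$ may change from line to line.

*Lower bound.* Let $\theta=(2p-1)/6$, ignore zero rows, and normalize the others. No neuron is active at both $X$ and $-X$. Hence, with probability at least $1/2$, at most $\lfloor m/2\rfloor=n-d$ neurons are active. Moreover, $\|X\|\le\sqrt{n/\theta}$ with probability at least $1-\theta$. Let $E$ be the intersection of these two events.

Suppose first that $k>n/8$, so that $\omega\le\sqrt8\,(j/n)^{3/2}$. By Lemma 7, on $E$ and outside an event of probability at most $\theta$,
$$\frac{R(X)}{\|X\|}\ge\frac{c\,\theta^{3/2}(j/2)^{3/2}}{2n^{3/2}}\ge c_p\,\omega.$$

Now suppose $k\le n/8$, and put $\tau=\theta/8$. Outside an event of probability at most $\theta$, at most $m/8$ rows satisfy $|\langle a_i,X\rangle|<\tau$. Mark the rows with $\langle a_i,X\rangle>-\tau$. On $E$, their number $f$ is then at most $5m/8\le3n/4$.

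Choose a subspace $V$ of dimension $D=n-f\ge n/4$ orthogonal to the marked rows. At most $m-f=D+k\le2D$ rows are unmarked. There is a unit vector $v\in V$ with
$$\langle a_i,v\rangle\le C_0\sqrt k/D\qquad\text{for all unmarked }i.$$
To see this, consider the convex hull of their projections onto $V$. If the origin is not in its interior, a separating hyperplane gives $\langle a_i,v\rangle\le0$. Otherwise take the outer normal of the facet nearest to the origin and apply Tikhomirov's theorem.

Adding $\tau Dv/(C_0\sqrt k)$ to $X$ leaves the marked neurons unchanged and keeps the unmarked ones inactive. Thus $R(X)/\|X\|\ge c_p\sqrt{n/k}\ge c_p\,\omega$.

In both cases the bound holds with probability at least $1/2-2\theta>1-p$. Hence $\rho^{(p)}(F)\ge c_p\,\omega$.

*Upper bound.* Let $\theta=(1-p)/5$, $P=\lfloor m/2\rfloor$ and $L=\lfloor m/4\rfloor$.

If $L<16d/\theta$, then $n<68j/\theta$. A simplex layer is omnidirectional and has relative radius $\rho_r\le\sqrt r\le\sqrt{2n/k}\le C_p\,\omega$, which settles this case.

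Assume now that $L\ge16d/\theta$. In particular, $L\ge n/8$. Choose unit vectors $u_1,\dots,u_L\in\mathbb R^d$, any $d$ of which are linearly independent. Set $u_{L+i}=-u_i$ for $i\le L$, and $u_P=0$ if $P=2L+1$. Write the input as $(z,w)\in\mathbb R^P\times\mathbb R^d$, and use the $2P$ pre-activations
$$h_i+z_i,\quad h_i-z_i,\qquad\text{where }h_i=\eta\langle u_i,w\rangle,\quad\eta=\frac{16d}{\theta^2L}.$$
If $m$ is odd, add a zero row. If all pre-activations are nonpositive, then all $h_i\le0$. This forces $w=0$ and then $z=0$, so the layer is omnidirectional.

We first show that the output usually determines $w$. By Markov's inequality, with probability at least $1-2\theta$, at least $L/2$ indices $i\le L$ satisfy $|\langle u_i,w\rangle|\ge\theta$. Condition on such a $w$.

For each of these indices, one $i'\in\{i,L+i\}$ has $h_{i'}\ge\eta\theta$. Both neurons of pair $i'$ are active when $|z_{i'}|<h_{i'}$. These events are independent, and each has probability at least $\eta\theta/2$, because $\eta\theta\le1$. The number that occur has mean $\mu\ge L\eta\theta/4=4d/\theta$ and variance at most $\mu$. By Chebyshev's inequality, it is at least $\mu/2\ge d$, except with probability at most $4/\mu\le\theta$.

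The two outputs of such a pair sum to $2h_{i'}$. Any $d$ of the corresponding vectors $u_{i'}$ are independent, so all points of the preimage have the same $w$.

Given $w$, the coordinate $z_i$ is determined whenever a neuron of pair $i$ is active. Otherwise it is confined to $|z_i|\le|h_i|$. On the event just described, therefore,
$$R(X)^2\le Y:=4\sum_{i=1}^{2L}h_i^2\,\mathbf 1\{|z_i|\le|h_i|\}.$$
Using $\psi(t)\le t$ and $\mathbb E|g|^3<2$, we get the unconditional bound $\mathbb EY\le16L\eta^3$. Except with probability at most $\theta$, we thus have
$$Y\le16L\eta^3/\theta\le C_p\,j^3/n^2.$$
Finally, (1) gives $\|X\|\ge\theta\sqrt n/2$, except with probability at most $\theta$. Altogether, with probability at least $1-5\theta=p$,
$$R(X)/\|X\|\le C_p\,(j/n)^{3/2}\le C_p\,\omega.\qquad\square$$

## A2 Proofs for Section 3

**Proof** (Theorem 8, Trade-off between compactness and stability). The matrix $A$ is omnidirectional, so Lemma 4 applies with $q=r+1$. We construct $q$ regions and show that one of them is badly conditioned.

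*The regions.* Fix $l\in[q]$ and let $x=U(\mathbf 1-qe_l)$. The entries of $Ax$ are negative on $J_l$, positive on $J_{l'}$ for $l'\ne l$, and zero elsewhere.

By Lemma 4 ii), some linearly independent rows that vanish at $x$ span $\mathbb R^n$ together with the positive rows. Choose $v$ with positive inner product with each of these independent rows. Replace $x$ by $x+\delta v$ for small $\delta>0$. Perturb it slightly so that no nonzero row vanishes, and scale it up until the bias does not affect the signs.

The resulting point lies in a linear region whose linearization $M_l$ has rank $n$. In this region $J_l$ is inactive and every other $J_{l'}$ is active.

*Restriction to the section.* The subspace $W=U(H_q)$ has dimension $r$. Put $w_l=\sum_{i\in I_l}c_i^2>0$, and define $f_l\in W$ by
$$\langle f_l,Uy\rangle=\sqrt{w_l}\,y_l\qquad(y\in H_q).$$
These vectors are nonzero and satisfy $\sum_l\nu_lf_l=0$ with $\nu_l=w_l^{-1/2}$. By Lemma 4 i),
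$$\|M_lv\|^2=\sum_{l'\ne l}\langle f_{l'},v\rangle^2\qquad(v\in W).$$
So the squared singular values of $M_l|_W$ are the eigenvalues of the $r\times r$ Gram matrix of $(f_{l'})_{l'\ne l}$. Let $\mu_l>0$ be its smallest eigenvalue, $\Lambda_l$ its largest, and $\tau_l$ its trace.

Testing this Gram matrix on the vector $(\nu_{l'})_{l'\ne l}$ gives
$$\frac{\mu_l}{\tau_l}\le\frac{\nu_l^2}{\sum_{l'\ne l}\nu_{l'}^2}\cdot\frac{\|f_l\|^2}{\sum_{l'\ne l}\|f_{l'}\|^2}.\tag{6}$$
For positive numbers $\alpha_1,\dots,\alpha_q$, the inequality of arithmetic and geometric means yields
$$\prod_l\sum_{l'\ne l}\alpha_{l'}\ge r^q\prod_l\alpha_l.$$
Multiplying (6) over $l$ therefore gives $\prod_l(\mu_l/\tau_l)\le r^{-2q}$. Hence, for some $l$,
$$r^2\mu_l\le\tau_l\le\mu_l+(r-1)\Lambda_l.$$
Since $r\ge2$, this implies $\Lambda_l/\mu_l\ge r+1$. The condition number of the injective matrix $M_l$ is at least that of its restriction to $W$, which proves the lower bound.

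*Sharpness.* In a simplex block with $q\le r+1$ rows, the number $s$ of active rows is at most $q-1$. Their Gram matrix is $\mathrm{Id}_s-\mathbf 1\mathbf 1^T/q$. Each of its eigenvalues equals $1$ or $1-s/q$, and $1-s/q\ge1/(r+1)$. $\square$

**Proof** (Proposition 9, Stable reconstruction). On a block with $q$ rows, let $B$ be $1+\lambda$ times the transposed block, where
$$\lambda=\frac{q-1}{q+1}\le\frac r{r+2}.$$
Then $\|B\|\le2$.

Identify the input of the block with $y\in H_q$. Its reconstruction is $(1+\lambda)\Pi y_+$, where $\Pi$ is the orthogonal projection onto $H_q$. Write $y=y_+-y_-$, and let $\mu$ be the common sum of the entries of $y_+$ and of $y_-$. We have
$$\|\Pi y_+\|^2=\|y_+\|^2-\frac{\mu^2}q,\qquad\langle\Pi y_+,y\rangle=\|y_+\|^2,\qquad\frac{(1+\lambda)^2}q=1-\lambda^2.$$
Together with $\|y_-\|\le\mu$, these identities give
$$\|(1+\lambda)\Pi y_+-y\|^2=\lambda^2\|y_+\|^2+\|y_-\|^2-(1-\lambda^2)\mu^2\le\lambda^2\|y\|^2.$$
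Summing over the blocks proves the claim for $\zeta=0$. The general case follows from $\|B\zeta\|\le2\|\zeta\|$. $\square$
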